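# The Price of Bounding the Learning Rate and Momentum in Conjugate Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CGQ optimizer of Hao, Jiang, Yu and Chiang is Polak–Ribière conjugate gradient with upper bounds on the learning rate and the momentum. We ask what these bounds cost on convex quadratics with condition number $\kappa$, where the unbounded method is optimal. For the momentum bound the answer is all or nothing. With exact line search and a bound of at least $(\kappa-1)^2/(4\kappa)$, the method is linear conjugate gradient. For every smaller bound, whatever the bound on the learning rate, its worst-case rate is no better than $1-O(1/\kappa)$, the order of steepest descent. Other bounded momentum rules do accelerate. A constant momentum with the same exact line search converges at rate $1-\Omega(\kappa^{-6/7})$ on every such quadratic. A momentum that switches between 0 and 1 attains the optimal rate $1-\Omega(\kappa^{-1/2})$.

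## 1 Introduction

We study the problem

$$\min_{\theta\in\mathbb R^n}\ f(\theta)=f^*+\tfrac12(\theta-\theta^*)^TQ(\theta-\theta^*),\qquad \mu I\preceq Q\preceq LI, \tag{1}$$

where $Q$ is symmetric, $0<\mu<L$ and $\kappa=L/\mu$. Write $r_t=-\nabla f(\theta_t)$. Every method in this paper has the following form.

> **Algorithm 1. Momentum with bounded quadratic line-search**
>
> Set $p_0=r_0$. For $t=0,1,\dots$, while $r_t\ne0$:
>
> 1. $\alpha_t^*=r_t^Tp_t/(p_t^TQp_t)$ and $\alpha_t=\min\{\alpha_t^*,\alpha_{\max}\}$.
> 2. $\theta_{t+1}=\theta_t+\alpha_tp_t$, so that $r_{t+1}=r_t-\alpha_tQp_t$.
> 3. Choose $\beta_{t+1}\ge0$ and set $p_{t+1}=r_{t+1}+\beta_{t+1}p_t$.

The CGQ method of Hao et al. [1] finds its learning rate by fitting a parabola along $p_t$. On (1) the fit is exact, and its acceptance test passes once $f$ is shifted to be positive. Full-batch CGQ is therefore Algorithm 1 with the *bounded Polak–Ribière momentum*

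$$\beta_{t+1}=\min\{\max\{0,\beta^{PR}_{t+1}\},\beta_{\max}\},\qquad \beta_{t+1}^{PR}=\frac{r_{t+1}^T(r_{t+1}-r_t)}{\|r_t\|^2}. \tag{2}$$

Hao et al. recommend $\beta_{\max}=0.8$, and their experiments find (2) competitive with a tuned constant momentum. Their convergence theorem covers only zero momentum.

Without the bounds, CGQ on (1) is linear conjugate gradient (CG) [2]. It reaches relative error $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. With $\beta_{\max}=0$ and exact line search it is steepest descent, and $\sqrt\kappa$ becomes $\kappa$. How much acceleration survives between these extremes?

The optimal heavy-ball momentum is below 1 [3], so a bound such as $2$ or $100$ might seem harmless. We show that every momentum bound that can become active removes the worst-case acceleration entirely.

The contributions are the following.

- A sharp threshold is proved at $\beta_{\max}=(\kappa-1)^2/(4\kappa)$. Below it, no choice of the two bounds improves on steepest descent by more than a constant factor.
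- Constant momentum with exact line search is shown to have complexity $O(\kappa^{6/7}\log(\kappa/\varepsilon))$. In the worst case it is polynomially faster than (2) with any bound below the threshold.
- A momentum rule with values in $\{0,1\}$ is shown to have complexity $O(\sqrt\kappa\log(\kappa/\varepsilon))$, without knowledge of $\mu$.

## 2 Related Work

Truncating the Polak–Ribière parameter from below at zero is a standard safeguard [4]. It leaves linear CG unchanged, whereas an upper bound can break conjugacy. Crowder and Wolfe [5] and Powell [6] showed that CG with a nonstandard first direction may converge only linearly. Knyazev and Lashuk [7] slowed CG to the rate of steepest descent by changing the preconditioner at every step.

For smooth strongly convex functions, Das Gupta et al. [8] gave bounds and adversarial examples for nonlinear CG. Their bound $(\kappa+1)^2/(4\kappa)$ on $\|p_t\|^2/\|r_t\|^2$ is the Kantorovich constant, which also determines our threshold.

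Constant momentum with a tuned constant step accelerates on quadratics [3], though not on all smooth strongly convex functions [9]. Constant momentum with a parabolic line search is used in PAL [10] and in the ablation study of [1]. We know of no earlier bound for that iteration with sublinear dependence on $\kappa$.

Resetting momentum when descent stops is a known idea. O'Donoghue and Candès [11] gave an approximate modal analysis of it for Nesterov's method on quadratics. Resets for heavy-ball and frictionless dynamics are studied in [12,13]. Our addition is a proof for the discrete line-search rule that holds for every spectrum and starting point.

The closest recent work is by Kuruzov, Dorofeev and Gasnikov [14]. They prove $\Omega(\kappa\log(1/\varepsilon))$ lower bounds for subspace methods, including the plane form of CG. Some of their examples use a nonquadratic region to send the method onto a slow orbit in a quadratic region. Our lower bound differs in three ways: (1) the objective is globally quadratic, so unmodified CG solves it at the optimal rate; (2) the method's own safeguard causes the slowdown; (3) the exact safeguard level at which this begins is determined.

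## 3 Bounded Momentum under Quadratic Line-Search

### 3.1 Overview

We use the notation

$$G_t=\|r_t\|^2,\quad P_t=\|p_t\|^2,\quad A_t=p_t^TQp_t,\quad Z_t=p_t^TQ^{-1}r_t,$$

$$E_t=r_t^TQ^{-1}r_t=2(f(\theta_t)-f^*),\qquad D_t=E_t-E_{t+1}.$$

By induction, Algorithm 1 satisfies $r_t^Tp_t\ge G_t$ and $r_{t+1}^Tp_t\ge0$. Hence $D_t>0$ until termination.

Call step $t$ *exact* if $\alpha_t=\alpha_t^*$. At $t=0$, and after every exact step,

$$r_t^Tp_t=G_t\le P_t,\qquad \alpha_t^*=G_t/A_t\le1/\mu. \tag{3}$$

If step $t$ is exact too, then $D_t=\alpha_tG_t=G_t^2/A_t$. By (3), all steps are exact when $\alpha_{\max}\ge1/\mu$. The proofs of the results below are in the appendix.

### 3.2 Bounded Polak–Ribière Momentum

A *free* iteration uses $\alpha_t^*$ and $\beta_{t+1}^{PR}$ without clipping. Call a pair $(r,p)$ with $r\ne0$ *regular* if

$$(p-r)^Tr=0,\qquad (p-r)^TQp=0.$$

Put $\phi_t=\mu E_tP_t/G_t^2$. The first lemma shows that a large value of $\phi$ persists forever.

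**Lemma 1.** *Let $(r_s,p_s)$ be regular with $\phi_s>4$, and put $\Phi=(\sqrt{\phi_s}-1)^2$. Under free iterations, for every $t\ge s$,*

$$\phi_t\ge\Phi,\qquad E_{t+1}\ge(1-1/\Phi)E_t,\qquad L\alpha_t^*\le\kappa/\Phi,\qquad 0<\beta^{PR}_{t+1}\le\kappa/\Phi.$$

If $\Phi$ is of order $\kappa$, the run is slow and its coefficients stay below an absolute constant. Linear CG never reaches such a state, but we show that an arbitrarily slight clip can put it there. Small bounds remain active throughout the run and need a separate construction.

**Theorem 1.** *Let $\beta^*=(\kappa-1)^2/(4\kappa)$. There is an absolute constant $C$ such that the following holds for CGQ, for all $\alpha_{\max}\in(0,\infty]$ and $\beta_{\max}\in[0,\infty]$.*

*(a) If $\beta_{\max}\ge\beta^*$ and $\alpha_{\max}\ge1/\mu$, then CGQ is linear CG on every problem (1). In particular,*

$$E_t\le4\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}E_0.$$

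*(b) Let $\kappa>C$. If $\beta_{\max}<\beta^*$, or if $\alpha_{\max}\le1/(2\mu)$, then there are a problem (1) of dimension $O(\log\kappa)$, a starting point and $c>0$ with*

$$E_t\ge c\,(1-C/\kappa)^tE_0\qquad\text{for all }t.$$

*If also $\beta_{\max}\le400$, one can take dimension at most three and $c=1/2$.*

*(c) If $\alpha_{\max}\ge1/\mu$, then $E_{t+1}\le\big(\frac{\kappa-1}{\kappa+1}\big)^2E_t$ on every problem (1), for every $\beta_{\max}$.*

Part (b) is the main result. Parts (a) and (c) follow from classical arguments and show that its threshold and its order are sharp.

The constant $C$ stays fixed as $\beta_{\max}\uparrow\beta^*$. For $\beta_{\max}>400$ we do not control $c$, so there (b) is a statement about the asymptotic rate.

### 3.3 Constant Momentum

Now let $\beta_t\equiv\beta\in(0,1)$. An exact step can then decrease $f$ much less than a gradient step would. We control such steps through

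$$J_t=A_t\,r_t^Tr_{t+1}.$$

This quantity was suggested by Joachimsthal's classical integral for geodesics on an ellipsoid.

**Lemma 2.** *Let $L=1$, let all steps be exact, and put $Y_t=\sqrt{\max\{J_t,0\}}$. Then $Y_0=0$ and*

$$G_t\le D_t+(2Y_t^2D_t)^{1/3},\qquad Y_{t+1}\le\sqrt\beta\,(Y_t+D_t/2).$$

A poor step thus requires a large $Y_t$, which in turn requires earlier decrease of $f$.

**Theorem 2.** *Let $\alpha_{\max}\ge1/\mu$ and $\beta_t\equiv1-\kappa^{-3/7}$. On every problem (1), from every starting point,*

$$E_t\le32\kappa^{6/7}\Big(1-\frac1{32\kappa^{6/7}}\Big)^tE_0.$$

### 3.4 Reset Momentum

The optimal rate can be recovered with both bounds in place, by letting the line search decide when to drop the momentum.

**Theorem 3.** *Let $\alpha_{\max}\le1/(4L)$. Set $\beta_{t+1}=1$ if $\alpha_t^*>\alpha_{\max}$, and $\beta_{t+1}=0$ otherwise. On every problem (1), from every starting point,*

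$$E_t\le\kappa\cdot0.9^{\lfloor t\sqrt{\mu\alpha_{\max}}/\pi\rfloor}E_0.$$

## 4 Comparison of the Momentum Rules

The table gives the worst-case coefficient of $\log(1/\varepsilon)$ in the iteration count as $\varepsilon\to0$, with the dimension unrestricted. The order $\sqrt\kappa$ is optimal for methods whose iterates lie in the Krylov space [15].

| Momentum | Learning-rate bound | Coefficient |
|---|---|---|
| Rule (2), $\beta_{\max}\ge\beta^*$ | inactive | $\Theta(\sqrt\kappa)$ |
| Rule (2), $\beta_{\max}<\beta^*$ | inactive | $\Theta(\kappa)$ |
| Rule (2), $\beta_{\max}<\beta^*$ | any | $\Omega(\kappa)$ |
| Rule (2), any $\beta_{\max}$ | at most $1/(2\mu)$ | $\Omega(\kappa)$ |
| Constant $1-\kappa^{-3/7}$ | inactive | $O(\kappa^{6/7})$ |
| Reset rule | $1/(4L)$ | $\Theta(\sqrt\kappa)$ |

These are deterministic worst-case results. They do not contradict the mini-batch experiments of [1].

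## 5 Conclusion

On quadratics with exact line search, an upper bound on the Polak–Ribière momentum is either never active or costs all of the worst-case acceleration. A constant momentum below one is polynomially faster than any bound of the second kind, and a reset rule is optimal.

We do not know whether the exponent $6/7$ is sharp. Theorem 1 also leaves open the range $1/(2\mu)<\alpha_{\max}<1/\mu$ when $\beta_{\max}\ge\beta^*$.

## References

1. Z. Hao, Y. Jiang, H. Yu, H.-D. Chiang. Adaptive learning rate and momentum for training deep neural networks. arXiv:2106.11548 (2021).
2. M. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49 (1952).
3. B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4 (1964).
4. J. C. Gilbert, J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992).
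5. H. Crowder, P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Dev.* 16 (1972).
6. M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.* 11 (1976).
7. A. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. arXiv:math/0605767.
8. S. Das Gupta, R. Freund, X. A. Sun, A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
9. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
10. M. Mutschler, A. Zell. Parabolic approximation line search for DNNs. *NeurIPS* (2020).
11. B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. arXiv:1204.3982.
12. J. Le, A. Teel. Hybrid heavy-ball systems: reset methods for optimization with uncertainty. arXiv:2009.13770.
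13. J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988.
14. I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026).
15. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).
16. J. Nocedal, S. Wright. *Numerical Optimization*, 2nd ed. Springer (2006).

## Appendix A. Proof of Lemma 1

We first record two facts about a free iteration.

**(R1)** *If $r_t^Tp_t=G_t$, then the next pair is regular or $r_{t+1}=0$.* Indeed, $r_{t+1}\perp p_t$, and $\beta_{t+1}^{PR}=-r_{t+1}^TQp_t/A_t$ gives $p_t^TQp_{t+1}=0$.

**(R2)** *If $(r_t,p_t)$ is regular, then $r_{t+1}\perp r_t$, $\beta_{t+1}^{PR}=G_{t+1}/G_t$ and $P_t\le\kappa G_t$.* Put $w=p_t-r_t$. The vector $r_{t+1}$ is orthogonal to $p_t$ and $w$, hence to $r_t$. Moreover,

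$$\mu P_t\le A_t=r_t^TQr_t-w^TQw\le LG_t.$$

By (R1), all pairs from time $s$ on are regular as long as the residual is nonzero. By (R2), $p_{t+1}/G_{t+1}$ is the orthogonal sum of $r_{t+1}/G_{t+1}$ and $p_t/G_t$. Therefore

$$\frac{E_{t+1}P_{t+1}}{G_{t+1}^2}=\frac{E_{t+1}}{G_{t+1}}+\frac{(E_t-\alpha_tG_t)P_t}{G_t^2},\qquad 
\frac{Z_{t+1}}{G_{t+1}}=\frac{E_{t+1}}{G_{t+1}}+\frac{Z_t-\alpha_tP_t}{G_t}.$$

Subtracting shows that $\phi_t-\mu Z_t/G_t$ is constant.

Cauchy–Schwarz gives $Z_t^2\le P_tE_t/\mu$, so $|\mu Z_t/G_t|\le\sqrt{\phi_t}$. Thus $\phi_t+\sqrt{\phi_t}\ge\phi_s-\sqrt{\phi_s}$. Completing the squares gives $\phi_t\ge\Phi$.

Next, $D_t\le G_t^2/(\mu P_t)=E_t/\phi_t$. This proves the bound on $E_{t+1}$. Since $\Phi>1$, the residual never vanishes.

From $\mu E_t\le G_t$ we get $P_t/G_t\ge\Phi$, so $\alpha_t^*\le G_t/(\mu P_t)\le1/(\mu\Phi)$. Finally, (R2) gives

$$0<G_{t+1}=\frac{\mu E_{t+1}}{\phi_{t+1}}\cdot\frac{P_{t+1}}{G_{t+1}}\le\frac{\kappa}{\Phi}\,\mu E_t\le\frac\kappa\Phi\,G_t.\qquad\square$$

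## Appendix B. Proof of Theorem 1

### B.1 Parts (a) and (c)

All steps are exact by (3). We use the Kantorovich inequality

$$(x^TQx)(x^TQ^{-1}x)\le(1+\beta^*)\|x\|^4.$$

Along linear CG, (R2) and the choice $x=Q^{1/2}p_t$ give

$$G_t+G_{t+1}=\frac{G_t^2\|Qp_t\|^2}{A_t^2}\le(1+\beta^*)\frac{G_t^2}{P_t}\le(1+\beta^*)G_t.$$

Hence $0\le\beta_{t+1}^{PR}\le\beta^*$, and nothing is clipped. The estimate in (a) is the standard one for CG [16, Ch. 5].

For (c), note that $\beta_t^{PR}$ minimizes the convex function $\beta\mapsto(r_t+\beta p_{t-1})^TQ(r_t+\beta p_{t-1})$. The clipped value lies between $0$ and $\beta_t^{PR}$, so $A_t\le r_t^TQr_t$. Taking $x=r_t$ gives $D_t\ge E_t/(1+\beta^*)$, which is (c).

The rest of this appendix proves (b). We may prescribe $r_0$ freely. Replacing $(Q,\alpha_{\max})$ by $(sQ,\alpha_{\max}/s)$ with $r_0$ fixed preserves all residuals, so we may also normalize $L$.

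### B.2 Small momentum bounds

Let $b=\beta_{\max}\le400$. In this subsection all steps are exact; the bound $\alpha_{\max}$ is dealt with in B.4. We use the following instance of the Lyapunov–Perron method. A weighted sequence space is used for a similar purpose in [14].

**Lemma 3.** *Let $\mathcal T_\lambda$ act on states $z=(v,u,\delta)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Assume that it is smooth in $(z,\lambda)$ near every point $(v_*,u,1,\lambda_0)$, and that*

$$\mathcal T_{\lambda_0}(v,u,\delta)=(\delta N(v),\,U(v,\delta),\,1),\qquad N(v_*)=v_*,\qquad DN(v_*)=-I.$$

*Then for $\lambda$ near $\lambda_0$ there is $v_\lambda$ such that the $\mathcal T_\lambda$-orbit of $(v_\lambda,v_\lambda,1)$ exists for all time. As $\lambda\to\lambda_0$, this orbit tends uniformly in time to the $\mathcal T_{\lambda_0}$-orbit of $(v_*,v_*,1)$.*

*Proof.* The unperturbed orbit reaches the fixed point $z_*=(v_*,U(v_*,1),1)$ in one step. The derivative there has only the eigenvalues $-1$ and $0$. So $z_*$ continues to a smooth family of fixed points $z_\lambda$.

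Let $X$ be the Banach space of sequences $x=(x_j)_{j\ge1}$ with norm $\sup_j2^j\|x_j\|$. Define $F(v,x,\lambda)\in X$ by

$$F_1=x_1+z_\lambda-\mathcal T_\lambda(v,v,1),\qquad F_{j+1}=x_{j+1}-\big[\mathcal T_\lambda(z_\lambda+x_j)-z_\lambda\big].$$

The bracket equals $\int_0^1D\mathcal T_\lambda(z_\lambda+sx_j)x_j\,ds$. Hence $F$ is $C^1$ near $(v_*,0,\lambda_0)$, where it vanishes.

Consider the equation linearized in $(v,x)$, with unknowns $(\dot v,x)$ and right-hand side $y\in X$. Its $\delta$- and $v$-components are

$$x_j^\delta=y_j^\delta,\qquad x_1^v+\dot v=y_1^v,\qquad x_{j+1}^v+x_j^v=y_{j+1}^v+v_*y_j^\delta=:\tilde y_j.$$

The last recurrence has the unique decaying solution $x_j^v=\sum_{i\ge0}(-1)^i\tilde y_{j+i}$, whose weighted norm is $O(\|y\|)$. This determines $\dot v$. The $u$-components are then explicit, because $\mathcal T_{\lambda_0}$ does not depend on $u$.

The linearization is thus an isomorphism. The implicit function theorem solves $F=0$ continuously in $\lambda$, and $z_\lambda+x_j$ is the required orbit. $\square$

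Below we use that Algorithm 1 commutes with a common rescaling of $(r,p)$ and with sign changes of eigen-coordinates. A state $(v,v,1)$ will represent a standard start $p_0=r_0$.

**Momentum bounds near zero.** Take $L=1$, $Q=\operatorname{diag}(\mu,1)$, $r=(1,u)$ and $p=(\delta,v)$. Make one exact step and use momentum $b$. Then rescale and reflect the second coordinate. With

$$\alpha=\frac{\delta+uv}{\mu\delta^2+v^2},\qquad h=1-\alpha\mu\delta,$$

the new state is

$$\mathcal T_{(b,\mu)}(v,u,\delta)=\Big(\frac{\alpha v-u-bv}{h},\ \frac{\alpha v-u}{h},\ 1+\frac{b\delta}{h}\Big).$$

At $(b,\mu)=(0,0)$ this is $(\delta/v,\delta/v,1)$. Lemma 3 applies with $v_*=1$, and the unperturbed orbit has $\alpha=2$ and $\beta^{PR}=1$.

Hence there is an absolute $b_0\in(0,\frac12]$ with the following property. For $b\le b_0$ and $\mu$ below an absolute constant, some orbit from a standard start satisfies $0<\alpha\le3$, $0<\delta\le2$ and $\beta^{PR}>\frac12$ at all times. Rule (2) then does select momentum $b$, so this orbit is a run of CGQ.

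**Momentum bounds in $[b_0,400]$.** Take $L=2$ and

$$S=\operatorname{diag}(1,-1),\qquad H=I+\eta S,\qquad Q=(\nu\eta)\oplus H,\qquad \mu=\nu\eta,$$

with $\eta$ and $\nu$ small. The state $(v,u,\delta)$ now represents $r=(1,\sqrt\eta\,u)$ and $p=(\delta,\sqrt\eta\,v)$, with $u,v\in\mathbb R^2$. We make two exact steps. The first is followed by momentum $b$ and the second by momentum $\beta^{PR}$.

The first step has length $\sigma/\eta$. It leads to $r'=(h,w/\sqrt\eta)$ and $p'=(\delta_1,q/\sqrt\eta)$, where

$$\sigma=\frac{\delta+\eta u^Tv}{\nu\delta^2+v^THv},\qquad h=1-\sigma\nu\delta,\qquad w=\eta u-\sigma Hv,$$

$$\delta_1=h+b\delta,\qquad q=w+\eta bv.$$

Its Polak–Ribière value is $\chi_1/\eta$, with

$$\chi_1=\frac{\|w\|^2+\eta(h^2-h-w^Tu)}{1+\eta\|u\|^2}.$$

The second step has length $\alpha'=1+\eta\tau$. It leads to $r''=(h_2,\sqrt\eta\,x)$, where

$$\tau=\frac{h\delta_1-bv^Tq-\nu\eta\delta_1^2-q^TSq}{\nu\eta^2\delta_1^2+q^THq},\qquad h_2=h-\alpha'\nu\eta\delta_1,\qquad x=-bv-\tau q-\alpha'Sq.$$

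Its Polak–Ribière value is $\eta\chi_2$, with

$$\chi_2=\frac{h_2(h_2-h)+\eta\|x\|^2-x^Tw}{\eta h^2+\|w\|^2}.$$

After rescaling and reflecting by $S$, the new state is

$$\mathcal T_{(b,\eta,\nu)}(v,u,\delta)=\Big(\frac{S(x+\chi_2q)}{h_2},\ \frac{Sx}{h_2},\ 1+\frac{\eta\chi_2\delta_1}{h_2}\Big).$$

These formulas are smooth at $\eta=\nu=0$ when $v\neq0$ and $\delta\ne0$. There,

$$h=h_2=1,\qquad q=w=-\frac{\delta v}{\|v\|^2},\qquad x^Tq=-\delta_1,\qquad \chi_2=\frac{\delta_1}{\|q\|^2}.$$

Let $\Pi$ be the orthogonal projection onto $v^\perp$. Then $x+\chi_2q=\Pi x=\delta\,\Pi Sv/\|v\|^2$. So the map has the form required by Lemma 3, with $N(v)=S\Pi Sv/\|v\|^2$. In polar coordinates,

$$N:(\varrho,\omega)\mapsto\Big(\frac{\sin2\omega}{\varrho},\ \frac\pi2-\omega\Big).$$

This map fixes $(1,\pi/4)$ and has derivative $-I$ there. On the unperturbed orbit, $\sigma=\alpha'=\chi_1=1$ and $\delta_1=\chi_2=1+b$.

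Apply Lemma 3 at each $(b,0,0)$ and use the compactness of $[b_0,400]$. For $\eta$ and $\nu$ below absolute constants, we obtain an orbit from a standard start on which

$$\sigma,\ \alpha',\ \chi_1,\ \delta,\ h\in[\tfrac12,2],\qquad \delta_1,\ \chi_2\in[\tfrac12,402].$$

Fix such an $\eta$ with $1/(2\eta)>400$ and $402\eta<b_0$. Rule (2) then clips the first momentum to $b$ and leaves the second unchanged. The orbit is therefore a run of CGQ. Since $\nu=2/(\eta\kappa)$, this covers all $\kappa$ above an absolute constant.

**The rate.** In both constructions, $L\alpha_t\le C_1$ for an absolute constant $C_1$, which we take to be at least $2000$. The ratio $p_{t,1}/r_{t,1}$ of first coordinates is also bounded by an absolute constant.

Each step multiplies $r_{t,1}$ by $1-\mu\alpha_tp_{t,1}/r_{t,1}\ge1-O(1/\kappa)$. We have $E_t\ge r_{t,1}^2/\mu$, and $E_0\le2/\mu$ for large $\kappa$. Hence $E_t\ge\frac12(1-C/\kappa)^tE_0$.

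### B.3 Large bounds

Let $L=1$, $\kappa\ge10^6$, $\beta_{\max}>400$ and $\alpha_{\max}>2000$. Assume that $\beta_{\max}<\beta^*$ or $\alpha_{\max}\le\kappa/2$.

**Step 1: a CG run that touches a bound.** We use the classical correspondence between CG coefficients and tridiagonal matrices. Given positive $a_0,\dots,a_m$ and $b_1,\dots,b_m$, let $T=WW^T$, where $W$ has the columns

$$\frac{e_j-\sqrt{b_{j+1}}\,e_{j+1}}{\sqrt{a_j}}\quad(0\le j<m),\qquad \frac{e_m}{\sqrt{a_m}}.$$

Put $g_0=1$, $g_j=b_1\cdots b_j$ and

$$\hat r_j=\sqrt{g_j}\,e_j,\qquad \hat r_{m+1}=0,\qquad \hat p_j=g_j\sum_{i\le j}\frac{e_i}{\sqrt{g_i}},\qquad u_j=\hat r_j-\hat r_{j+1}.$$

Direct multiplication gives $a_jT\hat p_j=u_j$. These vectors are therefore the CG run on $T$ from $r_0=e_0$, with steps $a_j$ and momenta $b_j$. By conjugacy,

$$\operatorname{tr}T^{-1}=\sum_j\frac{\|\hat p_j\|^2}{\hat p_j^TT\hat p_j}=\sum_ja_jg_j\sum_{i\le j}\frac1{g_i}. \tag{4}$$

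We choose the coefficients so that:

- (i) the spectrum of $T$ lies in $(\mu,1)$;
- (ii) $a_j\le\alpha_{\max}$ and $1\le b_j\le\beta_{\max}$ for all $j$, with $a_m<\alpha_{\max}$ and $g_m\ge\kappa/40$;
- (iii) $b_m=\beta_{\max}$ or $a_{m-1}=\alpha_{\max}$;
- (iv) $b_{j+1}/a_j$ does not depend on $j<m$.

Let $B=\min\{\beta_{\max},\alpha_{\max}/5\}>400$.

*Suppose $B\le\kappa/40$.* Choose $m\ge2$ and $b_1\in[1,B)$ with $b_1B^{m-1}=\kappa/40$. Set $b_j=B$ for $j\ge2$, $a_j=5b_{j+1}$ for $j<m$, and $a_m=5$. Both diagonals of $W$ have entries of size at most $5^{-1/2}$, so $\|T\|\le4/5$. By (4), $\operatorname{tr}T^{-1}\le5(2.01)^2g_m<\kappa$. This proves (i), and the other conditions hold by construction.

*Suppose $B>\kappa/40$.* Take $m=1$, and take $\mu<\mu'<L'<1$ with $\mu'$ close to $\mu$ and $L'$ close to $1$. Set

$$a_0=a,\qquad b_1=(aL'-1)(1-a\mu'),\qquad a_1=\frac1{aL'\mu'}.$$

The trace and determinant show that $T$ has eigenvalues $\mu'$ and $L'$.

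As $a$ increases from $1/L'$ to $(L'+\mu')/(2L'\mu')$, the value $b_1$ increases from $0$ to $(L'-\mu')^2/(4L'\mu')$. These upper endpoints tend to $(\kappa+1)/2$ and $\beta^*$ as $(\mu',L')\to(\mu,1)$. By our assumption on the bounds, there is thus a first $a$ in this interval at which (iii) holds.

If $b_1=\beta_{\max}$ there, then $b_1>\kappa/40$. Otherwise $a=\alpha_{\max}>\kappa/8$, so $aL'-1\ge\kappa/10$ and $1-a\mu'\ge0.4$, and again $b_1>\kappa/40$. Finally, $a_1\le1/(b_1\mu)\le40$. So (i)–(iv) hold.

**Step 2: a slight clip.** Let $y\downarrow0$ with all other data fixed. If $b_m=\beta_{\max}$, replace $b_m$ by $b_m/(1-y)$. Otherwise replace $a_{m-1}$ by $a_{m-1}/(1-y)$. Call the new matrix $T_y$. It still satisfies (i).

In this step, the hatted vectors and the $u_j$ refer to $T_y$. They are smooth in $y$. CGQ follows CG until it reaches the altered coefficient, which it multiplies by $1-y$.

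In the first case,

$$r_m=\hat r_m,\qquad p_m=\hat p_m-yb_m\hat p_{m-1}+O(y^2).$$

In the second case, $r_m=\hat r_m+yu_{m-1}$. The value $\beta_m^{PR}=(1-y)\big((1-y)b_m-y\big)$ is not clipped, and

$$\frac{p_m}{1-y}=\hat p_m-y\,(b_m\hat p_{m-1}+b_{m-1}\hat p_{m-2})+O(y^2).$$

Here and below, terms with index $m-2$ are omitted when $m=1$.

For $j<m$ we have $\hat r_m^T\hat p_j=u_j^T\hat p_m=\hat p_m^TT_y\hat p_j=0$. So the exact step along either displayed direction has length $a_m+O(y^2)$. Since $a_m<\alpha_{\max}$, step $m$ is exact.

Put $\gamma=a_mb_m/a_{m-1}$. Using (iv), the residual $r_{m+1}$ equals, up to $O(y^2)$,

$$y\gamma u_{m-1}\qquad\text{or}\qquad y\big((1+\gamma)u_{m-1}+\gamma u_{m-2}\big)$$

in the two cases. Now evaluate the hatted vectors at $y=0$. In both cases $r_{m+1}=c_0y\,\xi+O(y^2)$, where $c_0>0$ and

$$\xi=-\hat r_m+(1-s)\hat r_{m-1}+s\hat r_{m-2}$$

for some $s\in[0,1)$, with $s=0$ if $m=1$. This vector satisfies

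$$\xi^T\hat p_m=0,\qquad \xi^T\hat r_m=-g_m,\qquad \|\xi\|^2\le2g_m. \tag{5}$$

Thus $\beta_{m+1}^{PR}=c_0y+O(y^2)$ is not clipped, and $p_{m+1}=c_0y(\xi+\hat p_m)+O(y^2)$.

**Step 3: one more eigenvalue.** Run CGQ on $Q=T_y\oplus(\mu)$ from $r_0=(e_0,\zeta y)$, with $\zeta$ fixed.

The new coordinate stays $O(y)$ through time $m+1$, so it contributes $O(y^2)$ to every inner product. The clipped coefficients are locally Lipschitz in these inner products. Their denominators $A_t$ and $G_t$, for $t\le m$, stay away from zero. By induction, the coefficients and the first block computed in Step 2 change only by $O(y^2)$.

The last coordinate of both $r_{m+1}$ and $p_{m+1}$ is $\zeta yR(\mu)+O(y^2)$, where $R$ is the final residual polynomial of CG on $T$. This polynomial has degree $m+1$, satisfies $R(0)=1$, and annihilates the cyclic vector $e_0$. Hence $R(\mu)=\det(I-\mu T^{-1})>0$ by (i).

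Choose $\zeta=c_0\|\xi\|/R(\mu)$. Then

$$\frac{(r_{m+1},p_{m+1})}{c_0y}\longrightarrow(r,p),\qquad r=(\xi,\|\xi\|),\qquad p=r+(\hat p_m,0).$$

By (5) and $T\hat p_m=\hat r_m/a_m$, the limit pair is regular for $T\oplus(\mu)$. It has $G=2\|\xi\|^2$, $\mu E\ge\|\xi\|^2$ and $P\ge\|\hat p_m\|^2\ge g_m^2$. Therefore

$$\phi\ge\frac{g_m^2}{4\|\xi\|^2}\ge\frac{g_m}8\ge\frac\kappa{320}.$$

**Step 4: the run stays slow.** For $\kappa\ge10^6$ we have $(\sqrt{\kappa/320}-3)^2>\kappa/400$. By Lemma 1, the free iteration from the limit pair has $\alpha^*\le400$ and $0<\beta^{PR}\le400$, strictly inside both bounds. It leads to a pair with $\sqrt\phi\ge\sqrt{\kappa/320}-1$.

By continuity and scale invariance, iteration $m+1$ of the actual run is free for small $y$, and $\sqrt{\phi_{m+2}}>\sqrt{\kappa/320}-2$. Step $m$ was exact, so (R1) shows that $(r_{m+2},p_{m+2})$ is regular.

Apply Lemma 1 at time $m+2$, where $\Phi>\kappa/400$. No bound is ever active again, and $E_{t+1}\ge(1-400/\kappa)E_t>0$ for all $t\ge m+2$. The claim follows with $c=E_{m+2}/E_0$, in dimension $m+2=O(\log\kappa)$.

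### B.4 Completion of part (b)

Suppose $L\alpha_{\max}\le C_1$ and $\kappa>C_1$. Take the one-dimensional problem $Q=(\mu)$. Every step is clipped and every Polak–Ribière value is negative. Hence

$$E_t=(1-\mu\alpha_{\max})^{2t}E_0\ge(1-C_1/\kappa)^{2t}E_0.$$

Suppose instead that $L\alpha_{\max}>C_1$. If $\beta_{\max}\le400$, the runs of B.2 never reach the step bound and prove the claim. If $\beta_{\max}>400$, then B.3 applies. Taking $C$ larger than all the absolute constants involved finishes the proof. $\square$

## Appendix C. Proof of Lemma 2

We have $J_0=0$ because $r_1\perp p_0=r_0$. For $G_t>0$, put

$$\tau=\frac{G_{t+1}}{G_t},\qquad \sigma=\frac{r_t^Tr_{t+1}}{G_t},\qquad w=1+\tau-2\sigma=\frac{\alpha_t^2\|Qp_t\|^2}{G_t}.$$

Since $L=1$, we have $0\le w\le\alpha_t=D_t/G_t$. Thus $\sigma\ge(1-\alpha_t)/2$, and

$$J_t=A_tG_t\sigma\ge\frac{G_t^2(G_t-D_t)}{2D_t}.$$

If $G_t>D_t$, this gives $(G_t-D_t)^3\le2Y_t^2D_t$. The first inequality follows.

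For the second, use $Qp_t=A_t(r_t-r_{t+1})/G_t$ to compute

$$J_{t+1}=G_{t+1}(p_{t+1}-r_{t+1})^TQp_{t+1}=\beta G_{t+1}\,p_t^TQp_{t+1}=\beta A_tG_t\,\tau(\beta+\sigma-\tau).$$

Since $\beta\le1$,

$$\tau(\beta+\sigma-\tau)-\sigma\le(1-\tau)(\tau-\sigma)=\tfrac12(1-\tau)\big(w-(1-\tau)\big)\le\frac{\alpha_t^2}8.$$

Hence $J_{t+1}\le\beta(J_t+D_tG_t/8)$. The first inequality and the AM–GM inequality give $G_t\le2D_t+Y_t$. Therefore

$$J_{t+1}\le\beta\big(Y_t^2+D_tY_t/8+D_t^2/4\big)\le\beta(Y_t+D_t/2)^2.\qquad\square$$

## Appendix D. Proof of Theorem 2

Normalize $L=1$. If the run terminates, continue it with $r_t=0$, $\alpha_t=0$ and $p_t=\beta p_{t-1}$. Lemma 2 and the recurrences below remain valid.

Put $\delta=1-\beta=\kappa^{-3/7}$, $K=16\kappa^{6/7}$ and $\rho=1-1/(2K)$. Then

$$\beta\le1-\delta/4\le\rho,\qquad \sqrt\beta/\rho\le1-\delta/4.$$

Fix $N$. Let $\omega_t=\rho^{|t-N|}$, and write $[X]=\sum_{t\ge0}\omega_tX_t$. All sequences summed below are bounded, so the sums converge.

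The second inequality of Lemma 2 gives $[Y]\le(1-\delta/4)([Y]+[D]/2)$. Thus $[Y]\le2[D]/\delta$. The first inequality and Hölder's inequality then give

$$[G]\le[D]+(2[Y]^2[D])^{1/3}\le3\delta^{-2/3}[D].$$

Exact line search gives $P_0=G_0$ and $P_{t+1}=G_{t+1}+\beta^2P_t$. So $[P]\le[G]+\beta[P]$, and

$$[P]\le3\delta^{-5/3}[D]. \tag{6}$$

Next, $Z_0=E_0$ and $Z_{t+1}=E_{t+1}+\beta(Z_t-\alpha_tP_t)$. Summing with the weights gives

$$[E]=\sum_t(\omega_t-\beta\omega_{t+1})Z_t+\beta\sum_t\omega_{t+1}\alpha_tP_t.$$

We have $0\le\omega_t-\beta\omega_{t+1}\le2\delta\omega_t$ and $|Z_t|\le\sqrt{\kappa P_tE_t}$. Also $\alpha_t^2P_t\le\kappa\alpha_t^2A_t=\kappa D_t$. By Cauchy–Schwarz,

$$[E]\le2\delta\sqrt{\kappa[P][E]}+\sqrt{\kappa[P][D]}.$$

The first term is at most $\frac12[E]+2\delta^2\kappa[P]$. Using (6),

$$[E]\le\big(12\kappa\delta^{1/3}+2\sqrt{3\kappa}\,\delta^{-5/6}\big)[D]\le K[D].$$

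Finally, summation by parts gives

$$[D]=\omega_0E_0+\sum_{t\ge1}(\omega_t-\omega_{t-1})E_t\le\rho^NE_0+\frac{[E]}{2K}.$$

Hence $E_N\le[E]\le2K\rho^NE_0$. $\square$

## Appendix E. Proof of Theorem 3

Write $a=\alpha_{\max}$. Divide the run into epochs, each starting with $p=r$ and ending with its first exact step. Number the steps of one epoch from $0$, and let $k$, possibly infinite, be the index of that exact step.

**Every epoch has fewer than $\pi/\sqrt{a\mu}$ steps.** For an eigenvalue $\lambda_i$, define $\vartheta_i\in(0,\pi/2)$ by $2-2\cos\vartheta_i=a\lambda_i$. Then $\vartheta_i>\sqrt{a\mu}$.

Up to time $k$ the iteration is linear, and its solution in eigen-coordinates is

$$r_{t,i}=r_{0,i}\,\frac{\cos((t+\frac12)\vartheta_i)}{\cos(\vartheta_i/2)}.$$

Hence there are weights $w_i\ge0$ with

$$0<D_{j-1}=\sum_iw_i\sin(2j\vartheta_i),\qquad 1\le j\le k. \tag{7}$$

Let $N=\lceil\pi/\sqrt{a\mu}\rceil$ and $\omega=2\pi/N$. We test (7) against the Hann window $1-\cos j\omega$. For $\omega<\varphi<\pi$, summing geometric series gives

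$$\sum_{j=1}^{N-1}(1-\cos j\omega)\sin j\varphi=\frac{(1-\cos N\varphi)\sin\varphi}{2}\left(\frac1{1-\cos\varphi}-\frac1{\cos\omega-\cos\varphi}\right)\le0.$$

Every $2\vartheta_i$ lies in this range. If $k\ge N-1$, this contradicts (7). So $k+1\le N-1<\pi/\sqrt{a\mu}$.

**Every epoch multiplies $G$ by at most $0.9$.** Put $V_t=G_t+a\,p_t^TQ(p_t-r_t)$. For $t<k$,

$$G_{t+1}-G_t=-a(r_t+r_{t+1})^TQp_t,$$

and the second term of $V_t$ changes by the opposite amount. Thus $V_k=V_0=G_0$.

Let $M=aA_k$ and $X=a\,r_k^TQp_k$, so that $G_0=G_k+M-X$. Since $\alpha_k^*\le a$, we have $G_k\le r_k^Tp_k\le M$. Since $aL\le1/4$, we have $a^2\|Qp_k\|^2\le M/4$, and hence $|X|\le M/2$.

By convexity of $\alpha\mapsto\|r_k-\alpha Qp_k\|^2$ on $[0,a]$,

$$G_{k+1}\le\max\{G_k,\ G_k-2X+M/4\}.$$

Both entries are at most $0.9G_0$, because

$$0.9G_0-G_k=-0.1G_k+0.9M-0.9X\ge0,$$

$$0.9G_0-(G_k-2X+M/4)=-0.1G_k+0.65M+1.1X\ge0.$$

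Now return to the global indices. After $j$ epochs, $E\le G/\mu\le0.9^jG_0/\mu\le\kappa\,0.9^jE_0$. By time $t$, either the run has terminated or at least $\lfloor t\sqrt{a\mu}/\pi\rfloor$ epochs are complete. Since $E_t$ is nonincreasing, the theorem follows. $\square$
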